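# Approximating doubly nonnegative matrices by a few extreme ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burer, Anstreicher and Dür proved that every $5\times5$ doubly nonnegative (DNN) matrix is a completely positive (CP) matrix plus at most one *extremely bad* matrix, meaning an extreme DNN matrix that is not CP. We determine how much of this theorem survives in large orders. For the approximation of an $n\times n$ DNN matrix of trace one by a CP matrix plus at most $k$ extremely bad matrices, we show that the worst-case error: (i) has order exactly $1/k$ in the trace norm, provided $n\ge(300k)^3\log n$; (ii) has order $n^{-1/3}$ in the Frobenius norm for fixed $k$, up to a factor $(\log n)^{1/3}$; and (iii) has order exactly $n^{-(p-1)/(2p-1)}$ in the Schatten $p$-norm for fixed $k$ and fixed $1<p<2$. The upper bounds need no CP summand, while the lower bounds allow an arbitrary one.

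*Keywords:* Doubly nonnegative matrices; Completely positive matrices; Extreme rays; Approximate Carathéodory theorem

## 1. Introduction

Optimization problems over the completely positive cone are commonly relaxed to problems over the doubly nonnegative cone, so it is useful to know what the relaxation adds. With $\mathcal S_n$ the space of real symmetric $n\times n$ matrices, the two cones are

$$\mathcal C_n:=\{NN^T\in\mathcal S_n: N\ge0\},\qquad \mathcal D_n:=\{X\in\mathcal S_n:X\succeq0,\ X\ge0\}.$$

They differ exactly when $n\ge5$, which we assume from now on. Following Burer, Anstreicher and Dür [1], we call a matrix *extremely bad* if it generates an extreme ray of $\mathcal D_n$ and is not in $\mathcal C_n$. Let $\mathcal E_n$ be the set of such matrices. Every DNN matrix is a CP matrix plus finitely many members of $\mathcal E_n$. The central result of [1] is that for $n=5$ one member is enough.

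We ask how far this result extends to larger $n$ if an error is allowed. Let $\|\cdot\|_p$ be the Schatten $p$-norm, so that $\|\cdot\|_1$ is the trace norm and $\|\cdot\|_2$ is the Frobenius norm. Define

$$\delta_p(n,k):=\sup_{\substack{X\in\mathcal D_n\\ \operatorname{tr}X=1}}\inf\Big\{\Big\|X-Y-\sum_{i=1}^{\ell}Z_i\Big\|_p:\ Y\in\mathcal C_n,\ 0\le\ell\le k,\ Z_i\in\mathcal E_n\Big\},$$

and let $\delta_p^0(n,k)$ be the same quantity with $Y=0$. Then $\delta_p\le\delta_p^0\le1$, and [1, Corollary 2] gives $\delta_p(5,1)=0$. Throughout the paper, $1\le p\le2$ and

$$s:=1-\frac1p,\qquad \rho:=\min\Big\{\frac nk,\ n^{1/(1+s)}\Big\}.\tag{1}$$

Our main result is that, for an absolute constant $C$ and all $n\ge(300k)^3$,

$$10^{-4}\,\frac{\rho}{k^sn}\ \le\ \delta_p(n,k)\ \le\ \delta^0_p(n,k)\ \le\ C\left(\frac{\rho}{k^sn}+\sqrt{\frac{\log n}{\rho}}\right).\tag{2}$$

In particular, for small $\varepsilon$ and all sufficiently large $n$, the number of extremely bad matrices needed for trace-norm error $\varepsilon$ has order exactly $1/\varepsilon$. In the Frobenius norm a single extremely bad matrix gives an error tending to zero, and no fixed number of them achieves a better exponent.

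The separation question raised in [1] has been pursued by Burer and Dong [2] and Dong and Anstreicher [6]. Our work is closer to the literature on extreme DNN matrices. Hamilton-Jester and Li [9] give a criterion for extremality and determine the possible ranks, and Gouveia and Lourenço [7] construct extreme matrices from self-dual polyhedral cones. Ito and Lourenço [10] bound the number of extreme summands in exact decompositions in general cones. We know of no earlier estimates for the approximation problem beyond those that hold for arbitrary convex sets. Maurey's sampling argument [12] gives $\delta_2(n,k)\le k^{-1/2}$; see [5] for Schatten norms with $p>1$, and [11] for the optimality of such general bounds. In the trace norm no general dimension-free bound exists. For example, approximating $I/n$ within $\varepsilon$ requires at least $(1-\varepsilon)n$ extreme matrices of $\mathcal C_n$, or of the positive semidefinite cone. The rate $1/k$ therefore depends on the particular geometry of $\mathcal D_n$.

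In Section 2 we show that a low-rank DNN matrix becomes a limit of extremely bad matrices after a change in one small principal submatrix. We also prove a complementary bound on the rank of an extremely bad matrix. In Section 3 we combine the first fact with random projections to obtain the upper bound in (2). In Section 4 we combine the second with an explicit example to obtain the lower bound. Section 5 collects the resulting rates.

We write $e$ for the all-ones vector, $e_S$ for the indicator vector of an index set $S$, and $X_{ST}$ for the submatrix of $X$ with rows in $S$ and columns in $T$. The trace inner product is $A\bullet B$, the entrywise product is $A\circ B$, and $|v|$ is the Euclidean length of a vector. We put $\Pi:=I-ee^T/n$. All projectors are orthogonal, $\operatorname{cl}$ denotes closure, and logarithms are natural. Two consequences of Hölder's inequality are used repeatedly:

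$$\|A\|_p\le\|A\|_1^{1-2s}\|A\|_2^{2s},\qquad |P\bullet A|\le(\operatorname{rank}P)^s\|A\|_p\quad\text{for a nonzero projector }P.\tag{3}$$

## 2. Limits of extreme rays of $\mathcal D_n$

We start from the known criterion for extremality, which is also restated in [7, Theorem 4.4].

**Theorem 1** [9, Theorem 2.1]. *Let $0\ne Z\in\mathcal D_n$ be the Gram matrix of vectors $v_1,\dots,v_n$ spanning $\mathbb R^r$. Then $Z$ is extreme if and only if every $Q\in\mathcal S_r$ satisfying*

$$v_a^TQv_b=0\quad\text{whenever }Z_{ab}=0\tag{4}$$

*is a multiple of $I$.*

A CP matrix is a sum of rank-one DNN matrices, and every rank-one DNN matrix is CP. Hence an extreme $Z$ belongs to $\mathcal E_n$ if and only if its rank is at least two.

We will force extremality with three blocks of zeros. The underlying fact, that three projectors can generate a full matrix algebra, goes back to Davis [4]. We need the following form of it.

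**Lemma 1.** *Let $U_1,U_2,U_3$ be $d$-dimensional subspaces of $\mathbb R^{2d}$. There are orthogonal matrices $O_1,O_2,O_3$, arbitrarily close to $I$, such that every $Q\in\mathcal S_{2d}$ leaving all three subspaces $O_jU_j$ invariant is a multiple of $I$.*

**Proof.** Let $\Lambda=\operatorname{Diag}(1,\dots,d)$, and consider first the subspaces

$$W_1=\{(x,0)\},\qquad W_2=\{(x,\Lambda x)\},\qquad W_3=\{(x,ee^Tx)\}\qquad(x\in\mathbb R^d).$$

A symmetric $Q$ leaving $W_1$ invariant is block diagonal, with blocks $Q_1,Q_2$. Invariance of $W_2$ gives $Q_2\Lambda=\Lambda Q_1$ and, by transposition, $\Lambda Q_2=Q_1\Lambda$. Thus $Q_1\Lambda^2=\Lambda^2Q_1$, so $Q_1$ is diagonal and $Q_2=Q_1$. Invariance of $W_3$ now says that $Q_1$ commutes with $ee^T$. Hence $Q$ is a multiple of $I$.

Some rotation takes $U_j$ to $W_j$, so there are skew-symmetric $\Omega_j$ with $\exp(\Omega_j)U_j=W_j$. Let $P_j(\theta)$ be the projector onto $\exp(\theta\Omega_j)U_j$. A symmetric matrix leaves this subspace invariant exactly when it commutes with $P_j(\theta)$. On symmetric matrices of trace zero, the linear map

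$$Q\mapsto\big(QP_j(\theta)-P_j(\theta)Q\big)_{j=1,2,3}$$

is injective for $\theta=1$. One of its maximal minors is therefore a real analytic function of $\theta$ that is not identically zero. Take $O_j=\exp(\theta\Omega_j)$ for an arbitrarily small $\theta$ at which this minor is nonzero. $\square$

**Theorem 2.** *Let $X\in\mathcal D_n$ have rank at most $2d-4$. Suppose that $X_{ST}=0$ for disjoint sets $S,T$ with $|S|=|T|=3d$. Then $X\in\operatorname{cl}\mathcal E_n$.*

**Proof.** Partition $S$ into $S_1,S_2,S_3$ and $T$ into $T_1,T_2,T_3$, all of size $d$. The matrix

$$G=ee^T+\sum_{j=1}^3(e_{S_j}-e_{T_j})(e_{S_j}-e_{T_j})^T$$

is DNN and has rank at most four. Its zeros are exactly the positions in $S_j\times T_j$ and $T_j\times S_j$, $j=1,2,3$. For $\theta>0$, the matrix $X+\theta G$ has the same zeros as $G$ and has rank at most $2d$. It suffices to show that it belongs to $\operatorname{cl}\mathcal E_n$.

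Write $X+\theta G$ as the Gram matrix of $v_1,\dots,v_n\in\mathbb R^{2d}$. The vectors indexed by $S_j$ and those indexed by $T_j$ span orthogonal subspaces, each of dimension at most $d$. So there is a $d$-dimensional subspace $U_j$ with $v_a\in U_j$ for $a\in S_j$ and $v_b\in U_j^\perp$ for $b\in T_j$.

Perturb these two groups of vectors slightly, within $U_j$ and $U_j^\perp$, so that they become bases of those subspaces. Then apply the matrix $O_j$ from Lemma 1 to both groups. Do this for each $j$, and let $Z$ be the Gram matrix of the resulting $n$ vectors.

The matrix $Z$ can be made arbitrarily close to $X+\theta G$. The zeros are preserved and the other entries stay positive, so $Z\in\mathcal D_n$. Its rank is $2d\ge4$. If $Q$ satisfies (4) for the new vectors, then $Q$ maps $O_jU_j$ into the orthogonal complement of $O_jU_j^\perp$, which is $O_jU_j$. Lemma 1 and Theorem 1 give $Z\in\mathcal E_n$. $\square$

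The required block of zeros can be created in any DNN matrix at the price of doubling its rank.

**Corollary 1.** *Let $X\in\mathcal D_n$ have rank at most $r$, and let $L$ be a set of $6(r+2)$ indices. There is an $M\succeq0$, vanishing outside $L\times L$, such that $\operatorname{tr}M=\operatorname{tr}X_{LL}$ and $X+M\in\operatorname{cl}\mathcal E_n$.*

**Proof.** Split $L$ into halves $S,T$, and put $\sigma=e_S-e_T$ and $M=X\circ\sigma\sigma^T$. Then $M\succeq0$ has rank at most $r$ and the stated trace. The entries of $X+M$ are $X_{ab}(1+\sigma_a\sigma_b)$, so they are nonnegative and vanish on $S\times T$. Apply Theorem 2 with $d=r+2$. $\square$

Choosing $L$ to contain the smallest diagonal entries gives $\operatorname{tr}M\le6(r+2)\operatorname{tr}(X)/n$. The next theorem explains why a cost of order $r/n$ is natural: an extreme matrix of rank $r\ge2$ must deviate by a relative amount of this order from a multiple of $ee^T$.

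**Theorem 3.** *Let $Z\in\mathcal E_n$ have rank $r$, and let $w=e^TZe/n$. Then*

$$wr\le33\,n\,\|\Pi Z\Pi\|_2.$$

**Proof.** Let $v_1,\dots,v_n\in\mathbb R^r$ be Gram vectors for $Z$, let $c$ be their mean, and put $y_a=v_a-c$. Then $|c|^2=w/n>0$, and $D:=\Pi Z\Pi$ is the Gram matrix of the $y_a$. Set $\lambda=\|D\|_2/|c|^2$. We must show that $r\le33\lambda$.

Call an index $a$ *remote* if $c^Ty_a<-|c|^2/4$. Since

$$\sum_a(c^Ty_a)^2\le\lambda_{\max}(D)\,|c|^2\le\lambda|c|^4,$$

at most $16\lambda$ indices are remote. If $Z_{ab}=0$ and neither index is remote, then

$$D_{ab}=-|c|^2-c^Ty_a-c^Ty_b\le-|c|^2/2.$$

This forces $a\ne b$, and by the definition of $\lambda$ it can happen for at most $2\lambda^2$ unordered pairs.

By Theorem 1, the linear system (4) has rank $r(r+1)/2-1$. The equations involving a given index $a$ depend only on $Qv_a$, so they have rank at most $r$. As $r\ge2$, we obtain

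$$\frac{r^2}2\le\frac{r(r+1)}2-1\le16\lambda r+2\lambda^2.$$

Hence $r\le(16+\sqrt{260})\lambda\le33\lambda$. $\square$

## 3. An approximation procedure for $\mathcal D_n$

To use Corollary 1 we must first split a DNN matrix, approximately, into DNN matrices of low rank. A spectral decomposition may produce large negative entries. We use random projections instead, a standard device for rank reduction in semidefinite programming (see, e.g., [14]).

**Lemma 2.** *Let $R$ be the projector onto a uniformly random $r$-dimensional subspace of $\mathbb R^m$. Let $X\in\mathcal S_n$ be the Gram matrix of $v_1,\dots,v_n\in\mathbb R^m$, with $\operatorname{tr}X=1$, and put $\widehat X_{ab}=(m/r)\,v_a^TRv_b$. Then:*

(i) $\mathbb E\|\widehat X-X\|_2^2\le2/r$;

(ii) *for $0<\tau<1$, with probability at least $1-2n^2\exp(-r\tau^2/12)$, we have $|\widehat X_{ab}-X_{ab}|\le\tau|v_a||v_b|$ for all $a,b$.*

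**Proof.** We may assume $r<m$. For $z\ne0$ put $\xi(z)=(m/r)|Rz|^2/|z|^2-1$, and put $\xi(0)=0$. The ratio $|Rz|^2/|z|^2$ has the beta distribution with parameters $r/2$ and $(m-r)/2$, so

$$\mathbb E\,\xi(z)^2=\frac{2(m-r)}{r(m+2)}\le\frac2r.$$

By [3, Lemma 2.2], the probabilities of $\xi(z)\ge\tau$ and $\xi(z)\le-\tau$ are at most $\exp\big(\frac r2(1-\gamma+\log\gamma)\big)$, with $\gamma=1+\tau$ and $\gamma=1-\tau$ respectively. Each is at most $\exp(-r\tau^2/12)$.

For unit vectors $x,y$,

$$\frac mr\,x^TRy-x^Ty=\frac{|x+y|^2}4\,\xi(x+y)-\frac{|x-y|^2}4\,\xi(x-y),$$

which is a convex combination of $\xi(x+y)$ and $-\xi(x-y)$. Apply this to the nonzero $v_a$, normalized. It gives $\mathbb E(\widehat X_{ab}-X_{ab})^2\le(2/r)|v_a|^2|v_b|^2$, and summation proves (i). At most $n^2$ vectors $x\pm y$ are needed, so a union bound proves (ii). $\square$

The procedure is given as Algorithm 1. Its parameter $r$ is an integer satisfying

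$$36\log n<r\le n/14,\qquad kr\le2n.\tag{5}$$

> **Algorithm 1: Approximation by $k$ limits of extremely bad matrices**
>
> **Input** $X\in\mathcal D_n$ with $\operatorname{tr}X=1$, and positive integers $k,r$ satisfying (5).
>
> 1. Set $q=\max\{k,\lceil n/r\rceil\}$ and $\tau=6\sqrt{(\log n)/r}$. Write $X$ as the Gram matrix of $v_1,\dots,v_n\in\mathbb R^{qr}$, and define $g\in\mathbb R^n$ by $g_a=|v_a|$.
> 2. Divide a uniformly random orthonormal basis of $\mathbb R^{qr}$ into $q$ groups of $r$ vectors. Let $R_i$ project onto the span of the $i$th group. Set $[X_i]_{ab}=(q/k)\,v_a^TR_iv_b$ for $i=1,\dots,k$.
> 3. Run cyclically through the set $\{a:X_{aa}\le2/n\}$, taking $k$ consecutive runs $L_1,\dots,L_k$ of $6(r+3)$ indices each.
> 4. Apply Corollary 1 to $X_i+(\tau/k)gg^T$ and $L_i$, obtaining $M_i$.
>
> **Output** $Z_i=X_i+(\tau/k)gg^T+M_i$, $i=1,\dots,k$.

**Theorem 4.** *With positive probability, Algorithm 1 is well defined and produces $Z_1,\dots,Z_k\in\operatorname{cl}\mathcal E_n$ with*

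$$\Big\|X-\sum_iZ_i\Big\|_p\le6\sqrt{\frac{\log n}r}+\frac{223\,r}{k^sn}+\frac3{(kr)^s}.\tag{6}$$

*The last term may be omitted if $kr\ge n$. Consequently, under (5), the same bound holds for $\delta^0_p(n,k)$.*

**Proof.** By (5), $\tau<1$. Apply Lemma 2(ii) to $R_1,\dots,R_k$. Since $r>36\log5>57$, we have $k\le2n/r<n/28$. The total failure probability is thus at most $2k/n<1/14$. Also apply Lemma 2(i) to the random projector $R_1+\dots+R_k$, together with Markov's inequality. With positive probability, both

$$|k[X_i]_{ab}-X_{ab}|\le\tau g_ag_b\quad\text{for all }i,a,b\tag{7}$$

and $\|\sum_iX_i-X\|_2\le2/\sqrt{kr}$ hold. Fix such an outcome.

By (7), $\operatorname{tr}\sum_iX_i\le2$, so $\|\sum_iX_i-X\|_1\le3$. Now (3) gives

$$\Big\|\sum_iX_i-X\Big\|_p\le3(kr)^{-s}.$$

If $kr\ge n$, then $q=k$ and $\sum_iX_i=X$ exactly.

Again by (7), the matrix $X_i+(\tau/k)gg^T$ is DNN, and its $a$th diagonal entry is at most $3X_{aa}/k$. Its rank is at most $r+1$. The set in Step 3 has at least $n/2$ elements, while $6(r+3)\le7r\le n/2$. Hence Steps 3 and 4 are well defined, $Z_i\in\operatorname{cl}\mathcal E_n$, and

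$$\|M_i\|_2\le\operatorname{tr}M_i\le\frac{42\,r}{kn}.$$

Each index lies in at most $\lceil14kr/n\rceil\le28$ of the sets $L_i$. Applying the Cauchy–Schwarz inequality to each entry gives $\|\sum_iM_i\|_2^2\le28\sum_i\|M_i\|_2^2$. Therefore

$$\Big\|\sum_iM_i\Big\|_1\le\frac{42\,r}n,\qquad\Big\|\sum_iM_i\Big\|_2\le\frac{223\,r}{\sqrt k\,n},$$

and (3) yields $\|\sum_iM_i\|_p\le223r/(k^sn)$. Finally, $\|\tau gg^T\|_p=\tau$ because $|g|=1$. Adding the three errors proves (6). Passing to the closure of $\mathcal E_n$ does not change the infimum defining $\delta_p^0$. $\square$

**Corollary 2.** *There is an absolute constant $C$ such that, for $1\le p\le2$ and $1\le k\le n$,*

$$\delta_p^0(n,k)\le C\left(\frac\rho{k^sn}+\sqrt{\frac{\log n}\rho}\right).$$

**Proof.** Take $r=\lceil\rho\rceil$, so that $r\le2\rho$ and $kr\le2n$. If $r\le36\log n$, the second term in parentheses is at least $1/6$. If $r>n/14$, then $\rho>n/28$ and $k<28$, so the first term is at least $28^{-3/2}$. In these cases the claim follows from $\delta_p^0\le1$.

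Otherwise Theorem 4 applies. If $\rho=n/k$, the last term of (6) is absent. If $\rho=n^{1/(1+s)}$, it is at most $3(k\rho)^{-s}=3\rho/(k^sn)$. $\square$

## 4. A lower bound from pentagons with a common axis

Theorem 3 restricts the rank of a summand $Z$ only when $e^TZe$ is not too small. We therefore need a matrix whose high-rank part cannot be detached from its component along $ee^T$, and cannot be absorbed by a CP matrix either. We take the Gram matrix of many self-dual pentagonal cones that share their axis and have mutually orthogonal base planes.

Let $\varphi=(1+\sqrt5)/2$. Define $5\times5$ projectors by $F_0=ee^T/5$ and

$$[F_j]_{ab}=\frac25\cos\frac{2\pi j(a-b)}5\qquad(j=1,2).$$

They are mutually orthogonal and have ranks $1,2,2$. Let $A$ be the adjacency matrix of the cycle 1–2–3–4–5–1, and $\bar A$ that of its complement. The Horn matrix $H=I-A+\bar A$ is copositive [8], that is, $x^THx\ge0$ for $x\ge0$. Diagonalizing these circulant matrices gives

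$$\bar A=2F_0-\varphi F_1+\varphi^{-1}F_2,\qquad H=F_0-2\varphi^{-1}F_1+2\varphi F_2.$$

Fix positive integers $K,t$ with $N:=5Kt\le n$. Here $K$ is the number of pentagons, and each vertex is repeated $t$ times. For $B\in\mathcal S_5$ put

$$\widetilde B:=\big(I_K\otimes B\otimes t^{-1}J_t\big)\oplus0\in\mathcal S_n,$$

where $J_t$ is the $t\times t$ all-ones matrix. This operation preserves entrywise nonnegativity. It also preserves copositivity, since $x^T\widetilde Bx$ is $1/t$ times a sum of $K$ terms $y^TBy$, with each coordinate of $y$ a sum of coordinates of $x$.

The matrices $P_j:=\widetilde F_j$, $j=0,1,2$, are mutually orthogonal projectors of ranks $K,2K,2K$, and $P_1e=P_2e=0$. Let $P_3$ be the projector onto the orthogonal complement of $e$ in $\operatorname{Range}(P_0)+\mathbb Re$. Then $\operatorname{rank}P_3\le K$, and

$$P_0\preceq ee^T/n+P_3,\qquad P_1\preceq\Pi.\tag{8}$$

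Our example is

$$X:=\frac{ee^T}N+\beta P_1,\qquad\beta:=\frac1{\varphi K}.\tag{9}$$

The smallest entry of $F_1$ is $-\varphi/5$, so the smallest entry of $\beta P_1$ is $-1/N$. Hence $X\in\mathcal D_n$. Moreover,

$$P_0\bullet X=1,\qquad P_1\bullet X=2/\varphi,\qquad P_2\bullet X=P_3\bullet X=\widetilde{\bar A}\bullet X=0.\tag{10}$$

Consider any approximation

$$Y+\sum_{i=1}^\ell Z_i=X+\Delta,\qquad Y\in\mathcal C_n,\quad Z_i\in\mathcal E_n,\quad\ell\le k,\tag{11}$$

and write $r_i=\operatorname{rank}Z_i$ and $D_i=\Pi Z_i\Pi$. The next lemma makes the two desired properties of $X$ quantitative.

**Lemma 3.** *Suppose that $\eta:=(2K)^s\|\Delta\|_p\le1/100$ in (11). Then there are numbers $u_i\ge0$ such that*

$$\sum_iu_i\ge1,\qquad u_i\le\operatorname{tr}D_i,\qquad u_ir_i\le66\,n\|D_i\|_2.$$

**Proof.** By (3), $|P_j\bullet\Delta|\le\eta$ for $j=0,\dots,3$. Put

$$G:=\widetilde{\bar A}=2P_0-\varphi P_1+\varphi^{-1}P_2.$$

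Each of $G,P_2,P_3$ has nonnegative inner product with every summand on the left of (11). By (10),

$$G\bullet(X+\Delta)\le(2+\sqrt5)\eta,\qquad P_j\bullet(X+\Delta)\le\eta\quad(j=2,3).\tag{12}$$

We first bound the contribution of $Y$. We have $\widetilde H\bullet Y\ge0$ and

$$G-2\widetilde H=(4\varphi^{-1}-\varphi)P_1-(4\varphi-\varphi^{-1})P_2.$$

Together with (12), these give

$$P_1\bullet Y\le\frac{2+\sqrt5+4\varphi-\varphi^{-1}}{4\varphi^{-1}-\varphi}\,\eta\le12\eta.$$

The numbers $b_i:=P_1\bullet Z_i$ therefore satisfy $\sum_ib_i\ge2/\varphi-13\eta$.

Next let $w_i=e^TZ_ie/n$. From $G\bullet Z_i\ge0$ and (8),

$$b_i\le2\varphi^{-1}P_0\bullet Z_i+\varphi^{-2}P_2\bullet Z_i\le2w_i+(2P_3+P_2)\bullet Z_i.$$

Set $u_i=\min\{b_i,2w_i\}$. Then $u_i\ge b_i-(2P_3+P_2)\bullet Z_i$, so (12) gives

$$\sum_iu_i\ge2/\varphi-16\eta\ge1.$$

Finally, $u_i\le b_i\le\Pi\bullet Z_i=\operatorname{tr}D_i$ by (8), and $u_ir_i\le2w_ir_i\le66n\|D_i\|_2$ by Theorem 3. $\square$

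We also need to know that the errors caused by different summands cannot cancel. This follows from a classical trace inequality of Rotfel'd [13], whose short proof we include.

**Lemma 4.** *If $f$ is convex on $\mathbb R$, $f(0)=0$, and $D_1,\dots,D_\ell\succeq0$, then $\sum_i\operatorname{tr}f(D_i)\le\operatorname{tr}f(\sum_iD_i)$.*

**Proof.** Let $V=(D_1^{1/2},\dots,D_\ell^{1/2})$. Then $V^TV$ has diagonal blocks $D_i$ and the same nonzero eigenvalues as $VV^T=\sum_iD_i$. After a block diagonal orthogonal change of basis, the diagonal of $V^TV$ lists the eigenvalues of all the $D_i$. The claim follows because the diagonal of a symmetric matrix is majorized by its spectrum. $\square$

**Theorem 5.** *If $1\le p\le2$ and $n\ge(300k)^3$, then*

$$\delta_p(n,k)\ge10^{-4}\,\frac\rho{k^sn}.$$

**Proof.** We begin by choosing the parameters in (9). Let $\mu=n^{1/(1+s)}$, so that $\mu\ge n^{2/3}$ and $k\rho=\min\{n,k\mu\}$. Take

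$$t=\max\Big\{1,\Big\lfloor\frac n{300k\mu}\Big\rfloor\Big\},\qquad K=\Big\lfloor\frac n{5t}\Big\rfloor.$$

Then $\min\{n,300k\mu\}\le n/t\le\min\{n,600k\mu\}$. In particular $n/t\ge30$, so $n/(6t)\le K\le n/(5t)$. The hypothesis says that $n\ge300kn^{2/3}$, and hence

$$\max\{k\rho/6,\ 50kn^{2/3}\}\le K\le120k\rho.\tag{13}$$

Also $N\ge5n/6$, so $\operatorname{tr}X=n/N+2/\varphi<5/2$. After normalizing $X$, it therefore suffices to prove that every approximation (11) satisfies

$$\varepsilon:=\|\Delta\|_p\ge\frac\rho{3960\,k^sn}.\tag{14}$$

Note that $\rho^{-s}\ge\rho/n$ by (1). If $(2K)^s\varepsilon>1/100$, then (13) gives

$$\varepsilon>\frac{(240k\rho)^{-s}}{100}\ge\frac\rho{1600\,k^sn},$$

and (14) holds. So we may assume that Lemma 3 applies.

Let $f(x)=\max\{x-\beta,0\}^p$ and $x_i=(\operatorname{tr}f(D_i))^{1/p}$. Thus $x_i$ measures the part of the spectrum of $D_i$ above $\beta$. From (9) and (11),

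$$\sum_iD_i\preceq\Pi(X+\Delta)\Pi\preceq\beta I+\Pi\Delta\Pi.$$

Since $f$ is convex and nondecreasing, Lemma 4 and monotonicity of eigenvalues give

$$\sum_ix_i^p\le\operatorname{tr}f(\beta I+\Pi\Delta\Pi)\le\varepsilon^p.$$

By Hölder's inequality,

$$\sum_ix_i\le k^s\varepsilon.\tag{15}$$

The matrix $D_i$ has at most $r_i$ nonzero eigenvalues. Split each eigenvalue $\lambda$ as $\min\{\lambda,\beta\}+\max\{\lambda-\beta,0\}$. This gives $\operatorname{tr}D_i\le\beta r_i+r_i^sx_i$ and, since $p\le2$, $\|D_i\|_2\le\beta\sqrt{r_i}+x_i$. Lemma 3 now yields

$$u_i\le\beta r_i+r_i^sx_i,\tag{16}$$

$$u_ir_i\le66n\big(\beta\sqrt{r_i}+x_i\big).\tag{17}$$

We claim that

$$x_i\ge\frac{u_i\rho}{1980\,n}\qquad\text{whenever }u_i\ge\frac1{2k}.\tag{18}$$

Suppose first that $\beta r_i\ge u_i/2$. By (13),

$$r_i\ge\frac{u_i}{2\beta}\ge\frac{\varphi K}{4k}\ge\max\{\rho/15,\ 20n^{2/3}\}.$$

It follows that $(u_i/\beta)\sqrt{r_i}\ge2\cdot20^{3/2}n>132n$, and so $66n\beta\sqrt{r_i}\le u_ir_i/2$. Then (17) gives $x_i\ge u_ir_i/(132n)\ge u_i\rho/(1980n)$.

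Suppose instead that $\beta r_i<u_i/2$. By (16) and $s\le1/2$,

$$x_i\ge\frac{u_i}{2r_i^s}\ge\frac{u_i}{2\sqrt{r_i}}>\beta\sqrt{r_i}.$$

Thus (17) again gives $x_i\ge u_ir_i/(132n)$, which proves the claim if $r_i\ge\rho$. If $r_i<\rho$, then $x_i\ge u_i/(2\rho^s)\ge u_i\rho/(2n)$. This establishes (18).

The numbers $u_i$ smaller than $1/(2k)$ sum to at most $1/2$, so the others sum to at least $1/2$. Adding (18) over the latter and using (15) proves (14). $\square$

## 5. The error with $k$ extremely bad matrices

Corollary 2 and Theorem 5 together prove (2). We now read off the rates announced in the abstract.

**Corollary 3.** *There is an absolute constant $C'$ for which the following statements hold, both for $\delta_p$ and for $\delta_p^0$.*

(i) *If $n\ge(300k)^3\log n$, then*
$$\frac{10^{-4}}k\le\delta_1(n,k)\le\frac{C'}k.$$

(ii) *If $n\ge(300k)^3$, then*
$$\frac{10^{-4}}{\sqrt k\,n^{1/3}}\le\delta_2(n,k)\le C'\Big(\frac{\log n}n\Big)^{1/3}.$$

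(iii) *If $1<p<2$ and $n$ is sufficiently large in terms of $k$ and $p$, then*
$$10^{-4}\le k^{1-1/p}\,n^{(p-1)/(2p-1)}\,\delta_p(n,k)\le C'.$$

**Proof.** For (i), we have $s=0$ and $\rho=n/k$. The last term in (2) is $\sqrt{k(\log n)/n}\le1/k$.

For (ii), we have $s=1/2$ and $\rho=n^{2/3}$, which gives the lower bound. For the upper bound it suffices to treat $k=1$. Apply Theorem 4 with $r=\lceil(n^2\log n)^{1/3}\rceil$. This satisfies (5) for all large $n$, and any remaining orders are covered by increasing $C'$.

For (iii), $\rho=n^{1/(1+s)}$ once $n$ is large, and then $\rho/n=n^{-(p-1)/(2p-1)}$. The ratio of the second term to the first in the upper bound of (2) is $k^s\rho^{s-1/2}\sqrt{\log n}$. It tends to zero because $s<1/2$. $\square$

With $k=1$, part (ii) shows that the one-summand theorem of [1] holds asymptotically in the Frobenius norm, even without the CP summand, and that the exponent $1/3$ cannot be improved. Part (i) shows that in the trace norm it fails by a fixed amount, as does the corresponding statement for any fixed number of summands.

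Part (i) requires $n$ to be large compared with $k$. Combining it with Maurey's argument gives a weaker bound that holds in every order.

**Proposition 1.** *For $0<\varepsilon\le1/2$ there is a $k=O(\varepsilon^{-5}\log(1/\varepsilon))$ such that $\delta_1(n,k)\le\varepsilon$ for all $n\ge5$.*

**Proof.** Let $k_0=\lceil C'/\varepsilon\rceil$. If $n\ge(300k_0)^3\log n$, then $k_0$ summands suffice by Corollary 3(i). Otherwise $n=O(\varepsilon^{-3}\log(1/\varepsilon))$.

In that case, write a given $X\in\mathcal D_n$ of trace one as a convex combination of extreme matrices of trace one. Let $\bar Z$ be the average of $\lceil n/\varepsilon^2\rceil$ independent samples from this combination. Each sample has Frobenius norm at most one, so $\mathbb E\|\bar Z-X\|_2^2\le\varepsilon^2/n$. Some outcome therefore has

$$\|\bar Z-X\|_1\le\sqrt n\,\|\bar Z-X\|_2\le\varepsilon.$$

The samples of rank one form the CP summand, and the others are extremely bad. $\square$

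Two questions remain open. The first is whether $O(1/\varepsilon)$ summands suffice in Proposition 1; both of our trace-norm estimates are sharp only for $k$ up to about $n^{1/3}$. The second is whether the logarithm in Corollary 3(ii) can be removed. It enters only through the term $\tau gg^T$, which restores nonnegativity after the random projection.
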